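\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bone}{{\mathbf 1}}
\newcommand{\lL}{\underline L}
\newcommand{\uL}{\overline L}
\newcommand{\lf}{\underline f}
\newcommand{\uf}{\overline f}
\newcommand{\hf}{\widehat f_n}
\newcommand{\Nb}{N_{[\,]}}

\begin{document}

\title{Bracketing Entropy and Maximum Likelihood for Monotonic Functions as the Dimension Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

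\begin{abstract}
We determine how the bracketing entropy of the bounded monotonic functions on $[0,1]^d$ depends on the dimension. Its $d$-th root is found up to a factor $1+o(1)$ as $d\to\infty$, under every $L^p$ norm and uniformly in the size of the brackets. As an application, we show that the MLE of a bounded block decreasing density is consistent if and only if $\sigma=\sqrt{2\pi d/e}\,n^{-1/d}$ tends to zero, and we find its worst case Hellinger risk with the exact constant. The same parameter gives the exact asymptotics of the empirical discrepancy over lower sets, of the width of a random $d$-dimensional order, and of the least error in integrating a monotonic function from $n$ values.
\end{abstract}

\section{Introduction}

Monotonicity in each variable is one of the basic shape constraints of multivariate statistics. A density with this property is called block decreasing; see Polonik \cite{polonik} and Biau and Devroye \cite{BD}. Its maximum likelihood estimator (MLE) needs no tuning, and is usually analyzed through bracketing entropy.

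Let $\cF_d$ be the class of functions from $[0,1]^d$ to $[0,1]$ that are non-increasing in each variable. The bracketing number $\Nb(\eps,\cF_d,\|\cdot\|_p)$ is the least number of pairs $(\lf,\uf)$ with $\|\uf-\lf\|_p\le\eps$ such that each $f\in\cF_d$ satisfies $\lf\le f\le\uf$ for one of them. Norms refer to Lebesgue measure $\lambda$.

Gao and Wellner \cite{GW} proved that, for fixed $d$ with $(d-1)p\ne d$, the metric entropy and the bracketing entropy of $\cF_d$ are both of order $\eps^{-\alpha}$, where $\alpha=\max\{d,(d-1)p\}$. From this they derived a rate of convergence for the MLE. The constants in these estimates depend on $d$, and in high dimension it is the constants that decide how many observations are needed. In this paper we find their asymptotic values.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$
\kappa_d=\sqrt{2\pi d/e},\qquad m(s)=2\Phi(s/2)-1\quad(s\ge0).
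$$
Thus $m(s)$ is the largest normal probability of a set of length $s$. Our main theorem is as follows.

\begin{theorem}\label{main}
Fix $1\le p<\infty$ and $0<\eps_0<1$. As $d\to\infty$, uniformly in $0<\eps\le\eps_0$,
$$
\log\Nb(\eps,\cF_d,\|\cdot\|_p)=
\begin{cases}
\left(\dfrac{(1+o(1))\,\kappa_d}{m^{-1}(\eps)}\right)^{d},& p=1,\\[3ex]
\left(\dfrac{(1+o(1))\,\kappa_d}{m^{-1}(\eps^p)}\right)^{d-1},& p>1.
\end{cases}
$$
\end{theorem}

\begin{remark}
Since $m^{-1}(\eps)\sim\sqrt{2\pi}\,\eps$ as $\eps\to0$, the factor in front of $\eps^{-\alpha}$ for small $\eps$ is $((1+o(1))d/e)^{d/2}$. Allowing a choice of direction for each variable multiplies $\Nb$ by at most $2^d$, and does not affect the theorem. All our asymptotic statements are for $d\to\infty$; we do not compute the constants for any single $d$.
\end{remark}

The brackets that we construct are tight enough to give exact statistical results. For a sample of size $n$, everything is governed by the number
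\begin{equation}\label{sigma}
\sigma=\kappa_d\,n^{-1/d}.
\end{equation}
Let $\cP_{d,B}$ be the class of block decreasing densities on $[0,1]^d$ bounded by a fixed $B>1$. In Theorem \ref{mle} we show that the MLE $\hf$ is consistent along any given sequence of densities in $\cP_{d,B}$ if and only if $\sigma\to0$. In that case its worst case squared Hellinger risk is
\begin{equation}\label{risk}
\sup_{f\in\cP_{d,B}}\EE\,h^2(\hf,f)=(1+o(1))\,B\,\varphi\big(\Phi^{-1}(1/B)\big)\sqrt{\frac{2\pi d}{e}}\;n^{-1/d}.
\end{equation}
When $\sigma$ has a positive limit, we identify, for a family of true densities that includes the uniform one, the wrong density that the MLE approaches. In Theorem \ref{points} we show that the largest antichain among $n$ uniform random points has $(1+o(1))\,n\,m(\sigma)$ elements. We also solve there the corresponding problems for empirical discrepancy and for numerical integration.

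In high dimension the two entropies are very far apart. The Fourier method of Bshouty and Tamon \cite{BT}, carried over to $[0,1]^d$ by Kunsch \cite{kunsch}, shows that for fixed $\eps$ the metric entropy of $\cF_d$ is at most $\exp(O(\sqrt d\log^{3/2}d))$. Accordingly, there are estimators that work with $e^{o(d)}$ observations (Remark \ref{projection}), while the MLE needs more than $d^{d/2}$. This loss is not visible in results for fixed dimension, such as those of Han, Wang, Chatterjee and Samworth \cite{HWCS} and Han \cite{han}, which show that isotonic least squares is rate optimal up to logarithmic factors.

Section 2 contains the lower bound. It uses a thin slab, as is customary for monotonic functions, but cuts the slab in normal scores. Section 3 contains the upper bound. The brackets come from a greedy procedure, and their size is controlled by a sharp isoperimetric inequality for the coordinatewise order (Lemma \ref{iso}), which is the main new tool. Section 4 treats random points, and Section 5 the MLE.

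Throughout, $c$ and $C$ are positive constants that depend at most on the parameters declared fixed, and never on $d$, $n$ or $\eps$. The dimension is assumed large in terms of these parameters. We write $x\le y$ for the coordinatewise order, $[x,y]$ for the box between $x$ and $y$, and $\bone=(1,\dots,1)$. A \emph{lower set} is a set whose indicator belongs to $\cF_d$.

\section{Lower bound}

This section proves one half of Theorem \ref{main}.

\begin{proposition}\label{lower}
The left side of the formula in Theorem \ref{main} is at least the right side.
\end{proposition}

We first set up notation for the whole paper. For $x\in(0,1)^d$ let $z=(\Phi^{-1}(x_i))_{i\le d}$. This map preserves the order and carries $\lambda$ to the standard Gaussian measure $\gamma$ on $\RR^d$. Put
$$
\bu=\bone/\sqrt d,\qquad T=\langle z,\bu\rangle,\qquad z^\perp=z-T\bu,\qquad \theta=d^{-1/4}.
$$
On the boundary of the cube, let $T=-\infty$ if some coordinate vanishes, and $T=+\infty$ otherwise. Then $T$ is non-decreasing on $[0,1]^d$. Under $\lambda$, it is standard normal and independent of $|z^\perp|^2$, which is $\chi^2_{d-1}$. The exceptional set
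$$
\cE=\big\{\,\big||z^\perp|^2-d\big|>\theta d\,\big\}
$$
has measure at most $2\theta^2$ by Chebyshev's inequality.

\begin{lemma}\label{slab}
Let $S=\{a<T\le a+t\}$. Then $\lambda(S\cap\cE)\le2\theta^2\lambda(S)$, and for every $x\in S$,
$$
\lambda\big(([0,x]\cap S)\setminus\cE\big)\le(e^{\theta}t/\kappa_d)^d.
$$
The same bound holds with $[x,\bone]$ in place of $[0,x]$.
\end{lemma}

\begin{proof}
The first claim follows from independence. In the coordinates $z$, each of the sets $[0,x]\cap S$ and $[x,\bone]\cap S$ lies in a simplex of volume $(t\sqrt d)^d/d!\le(et/\sqrt d)^d$. Outside $\cE$, the density of $\gamma$ is at most $(2\pi)^{-d/2}e^{-(1-\theta)d/2}$. The product of these bounds is $(e^{\theta/2}t/\kappa_d)^d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Fix $0<\eta<1$ and let $t=(1+\eta)m^{-1}(\eps^p)$. Then $t\le C$, and $m(t)\ge(1+2c_0)\eps^p$ for some $c_0=c_0(\eta,\eps_0,p)>0$. Choose $t_0>0$ so small that $m(t_0)/t_0\ge\varphi(0)(1+c_0)/(1+2c_0)$. Let $r=1$ if $p>1$, and $r=\max\{1,\lfloor t_0/t\rfloor\}$ if $p=1$. Since $m$ is concave and $m'(0)=\varphi(0)$, in both cases
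$$
m(rt)\ge(1+c_0)\,r\eps^p=(1+c_0)(r\eps)^p .
$$
Cut $S=\{-rt/2<T\le rt/2\}$ into $r$ slabs $S_j=\{a_j<T\le a_j+t\}$, and put $f_0=r^{-1}\sum_j1_{\{T\le a_j\}}$.

Let $M=\lfloor\theta^2\lambda(S)(e^\theta t/\kappa_d)^{-d}\rfloor$, and let $X_1,\dots,X_M$ be independent and uniform on $S$. Define
$$
L_j=\{T\le a_j\}\cup\bigcup_{X_i\in S_j}[0,X_i],\qquad f=\frac1r\sum_{j=1}^r1_{L_j}\in\cF_d.
$$
Then $f=f_0+r^{-1}1_U$ for a set $U\subset S$ that contains every $X_i$. By Lemma \ref{slab}, $\lambda(U)\le3\theta^2\lambda(S)$.

Suppose that $N$ brackets of size $\eps$ cover $\cF_d$. To each of them attach the set $V=\{x\in S:\uf(x)\ge f_0(x)+1/r\}$. For a bracket that contains $f$ we have $V\supset U$, and $\uf-\lf\ge1/r$ on $V\setminus U$. Therefore
$$
\lambda(V)\le(r\eps)^p+3\theta^2\lambda(S)\le e^{-c}\lambda(S).
$$
A given set of this measure contains all the $X_i$ with probability at most $e^{-cM}$. Hence $1\le Ne^{-cM}$, that is, $\log N\ge cM$. Finally, $\lambda(S)\ge m(t_0/2)$ if $p=1$, and $\lambda(S)\ge ct$ if $p>1$. Since $\eta$ is arbitrary, the proposition follows.
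\end{proof}

\section{Upper bound}

We now prove the other half.

\begin{proposition}\label{upper}
The left side of the formula in Theorem \ref{main} is at most the right side.
\end{proposition}

Most of the work concerns sets. For a lower set $L$ and $\delta>0$, define
$$
L^\delta=\{x\in[0,1]^d:\lambda([0,x]\setminus L)\le\delta^d\}.
$$
This is a lower set that contains $L$ and increases with $L$.

\subsection{Construction}

We attach to each lower set $L$ and each $\delta>0$ a pair of lower sets $\lL_\delta\subset L\subset\uL_\delta$. The procedure is a version of the container algorithm of Kleitman and Winston \cite{KW}; see \cite{BMT} for its use with antichains in the Boolean lattice.

For $\delta\ge1$, let $\lL_\delta=\emptyset$ and $\uL_\delta=[0,1]^d$. For $\delta<1$, suppose that the pair at scale $2\delta$ has been defined. Consider the grid whose mesh $\rho$ is the power of $2$ with $\delta/(2d)<\rho\le\delta/d$. Start with $A=\lL_{2\delta}$. As long as there is a grid point $x\in L$ with $\lambda([0,x]\setminus A)>\delta^d$, take the first such point in a fixed ordering and replace $A$ by $A\cup[0,x]$. When this stops, put
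$$
\lL_\delta=A,\qquad \uL_\delta=\{x:\lfloor x\rfloor_\rho\in A^\delta\},
$$
where $\lfloor x\rfloor_\rho$ denotes $x$ rounded down to the grid. The grids are nested, so $\lL_\delta$ is a union of boxes $[0,x]$ whose corners are grid points of $L$.

Every grid point of $L$ lies in $A^\delta$, so $L\subset\uL_\delta$. If $x\in\uL_\delta$ and $x\ge\rho\bone$, then $x-\rho\bone\in A^\delta$. Thus $\lambda(\uL_\delta)\le\lambda(A^\delta)+d\rho$. As $A^\delta\subset\uL_\delta$, this gives
\begin{equation}\label{round}
\lambda\big(\uL_\delta\setminus(\lL_\delta)^\delta\big)\le\delta .
\end{equation}

\subsection{Bound for the size of the brackets}

Let $G_s(y)=\Phi(\Phi^{-1}(y)+s)$ for $0\le y\le1$. Note that $G_s(y)-y\le m(s)$ for $s\ge0$.

\begin{lemma}\label{iso}
Let $L$ be a lower set, let $\delta>0$, and put $s=\kappa_d\delta$.

(a) $\lambda(L^\delta\setminus L)\le Cs$, with an absolute constant $C$.

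(b) Fix $s_0$. If $s\le s_0$, then $\lambda(L^\delta)\le G_s(\lambda(L))+C\theta s$.
\end{lemma}

\begin{proof}
We work in the coordinates $z$, and keep the names of the sets.

(a) Fix $z^\perp$. The set $J=\{t:z^\perp+t\bu\in L^\delta\setminus L\}$ is an interval. Suppose that it contains $[t-\ell/2,t+\ell/2]$, where $\ell\le1$. The cube with opposite corners $z^\perp+(t\pm\ell/2)\bu$ misses $L$ and lies below a point of $L^\delta$, so its measure is at most $\delta^d$. By Jensen's inequality, its measure is at least
$$
(\ell/\sqrt{2\pi d})^{d}\exp\big(-(|z^\perp|^2+t^2+\ell^2/12)/2\big).
$$
Hence $\ell\le Cs\exp((|z^\perp|^2+t^2)/(2d))$. For $d\ge4$ and every integer $k$ it follows that
\begin{equation}\label{thick}
\int_{J\cap[k,k+1]}\varphi(t)\,dt\le Cs\,e^{|z^\perp|^2/(2d)}\,e^{-k^2/4}.
\end{equation}
Since $\int e^{|z^\perp|^2/d}\,d\gamma=(1-2/d)^{-(d-1)/2}\le C$, summation and integration give (a).

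(b) We construct a random downward move that takes almost all of $L^\delta$ into $L$, and that acts on $\gamma$ almost as a translation by $-s\bu$.

Call $z$ \emph{regular} if $z\notin\cE$ and $|T|\le\log d$. By (\ref{thick}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{irregular}
\gamma\{z\in L^\delta\setminus L: z\mbox{ is not regular}\}\le C\theta s.
\end{equation}
Let $\xi_1,\dots,\xi_d$ be independent, with density $e^{-y}/(1-1/d)$ on $[0,\log d]$. Their mean is $\mu=1-(\log d)/(d-1)$, and their variance is bounded. Put
$$
\tau=e^{3\theta}s/\sqrt d,\qquad\Delta=\tau(\xi_1,\dots,\xi_d).
$$

Fix a regular point $z\in L^\delta$. Since $|\Delta|\le C\log d$, we have $|z-\Delta|^2\le(1+2\theta)d$. By Chebyshev's inequality, $\sum_i\xi_i\ge(1-\theta)d$ with probability at least $1-C\theta^2$. On this event, the density of $z-\Delta$ with respect to $\gamma$, evaluated at $z-\Delta$, is at most
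$$
4\tau^{-d}e^{-(1-\theta)d}\cdot(2\pi)^{d/2}e^{(1+2\theta)d/2}=4e^{-\theta d}\delta^{-d}.
$$
The points below $z$ and outside $L$ form a set of measure at most $\delta^d$. Therefore
$$
\PP(z-\Delta\notin L)\le C\theta^2+4e^{-\theta d}\le C\theta^2.
$$
For $z\in L$ this probability is zero. Let $Z$ have law $\gamma$ and be independent of $\Delta$. From (a) and (\ref{irregular}) we obtain
\begin{equation}\label{coupling}
\PP(Z\in L^\delta,\ Z-\Delta\notin L)\le C\theta s.
\end{equation}

Next we find the law of $Z-\Delta$. The density of $Z_1-\tau(\xi_1-\mu)$ with respect to the standard normal law has second moment
$$
\EE\exp\big(\tau^2(\xi_1-\mu)(\xi_2-\mu)\big)\le1+C\tau^4,
$$
because the exponent has mean zero and absolute value at most $1$. So the total variation distance between $Z-\Delta$ and $Z-\tau\mu\bone$ is at most $((1+C\tau^4)^d-1)^{1/2}\le Cs^2/\sqrt d$. Also $|\tau\mu\bone-s\bu|\le C\theta s$. Thus
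\begin{equation}\label{shift}
\sup_A\big|\PP(Z-\Delta\in A)-\PP(Z-s\bu\in A)\big|\le C\theta s.
\end{equation}
By (\ref{coupling}) and (\ref{shift}), $\gamma(L^\delta)\le\PP(Z-s\bu\in L)+C\theta s$. By the Neyman--Pearson lemma, the last probability is at most $G_s(\gamma(L))$.
\end{proof}

Apply the lemma to $\lL_\delta$ and use (\ref{round}). There is an absolute constant $C_1$ such that
\begin{equation}\label{crude}
\lambda(\uL_\delta\setminus\lL_\delta)\le C_1\kappa_d\delta\qquad\mbox{for all }\delta>0.
\end{equation}
Moreover, since $m(s)\ge cs$ for $s\le s_0$,
\begin{equation}\label{sharp}
\lambda(\uL_\delta\setminus\lL_\delta)\le(1+C\theta)\,m(\kappa_d\delta)\qquad\mbox{if }\kappa_d\delta\le s_0.
\end{equation}

\subsection{Bound for the number of brackets}

Let $\delta<1$, and suppose that the pair at scale $2\delta$ is given. Each step of the construction adds more than $\delta^d$ of volume inside $\uL_{2\delta}\setminus\lL_{2\delta}$. By (\ref{crude}), there are at most $M=2C_1\kappa_d\delta^{1-d}$ steps.

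If $x$ is selected, its coordinates are positive, and the cell $\prod_i(x_i-\rho,x_i]$ lies in $L\subset\uL_{2\delta}$. This cell misses $\lL_{2\delta}$, because that set is a union of boxes with corners on the grid and does not contain $x$. So the selected points come from a known set of at most $2C_1\kappa_d\delta\rho^{-d}\le M(2d)^d$ points. They can be chosen in at most $(e(2d)^d)^M$ ways, and they determine the pair at scale $\delta$.

Summing over the scales $\delta,2\delta,4\delta,\dots$, we find that as $L$ varies, the whole sequence $(\lL_{2^j\delta},\uL_{2^j\delta})_{j\ge0}$ takes at most $e^{H(\delta)}$ values, where
\begin{equation}\label{count}
H(\delta)=C_2\,d^2\delta^{1-d}
\end{equation}
and $C_2\ge1$ is an absolute constant.

\subsection{Proof of Proposition \ref{upper}}

Fix $0<\eta<1$. Let $t=(1-\eta)m^{-1}(\eps^p)$ and $\delta=t/\kappa_d$. Then $t\le C\eps^p$, and $m(t)\le(1-2c_0)\eps^p$ for some $c_0=c_0(\eta,\eps_0,p)>0$. It suffices to bound the entropy by $Cd^2\delta^{-d}$ if $p=1$, and by $Cd^2\delta^{1-d}$ if $p>1$.

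Suppose first that $p=1$. Let $r=\lceil1/(c_0\eps)\rceil$. For $f\in\cF_d$ and $1\le k\le r$, let $(\underline A_k,\overline A_k)$ be the pair attached to $\{f\ge k/r\}$ at scale $\delta$. Then
$$
\frac1r\sum_k1_{\underline A_k}\le f\le\frac1r+\frac1r\sum_k1_{\overline A_k}.
$$
By (\ref{sharp}), this bracket has size at most $1/r+(1+C\theta)m(t)\le\eps$. The entropy is at most $rH(\delta)\le Cd^2\delta^{-d}$.

Now let $p>1$. As in \cite{GW}, we arrange for the bracket to be wide only on a small set. Let $\beta=(p-1)/2$, and let $J$ be a large integer to be fixed below. A dyadic rational $u=k2^{-j}\in(0,1)$ with $k$ odd will be called a level of generation $j$. For such $u$, let $(\underline A_u,\overline A_u)$ be the pair attached to $\{f\ge u\}$ at scale $\delta_j=2^{\beta(j-2J)_+}\delta$. Define
$$
\lf(x)=\sup\big(\{0\}\cup\{u:x\in\underline A_u\}\big),\qquad
\uf(x)=\inf\big(\{1\}\cup\{u:x\notin\overline A_u\}\big),
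$$
and $\omega=\uf-\lf$. Then $\lf\le f\le\uf$, and $x\in\overline A_u\setminus\underline A_u$ for every level $u$ strictly between $\lf(x)$ and $\uf(x)$.

If $\omega(x)>2^{-j}$, there is such a level of generation at most $j$. By (\ref{crude}), $\lambda(\omega>2^{-j})\le Ct2^{(1+\beta)j}$, and so
$$
\int_{\{\omega\le2^{-J}\}}\omega^p\le Ct\sum_{j>J}2^{(1+\beta-p)j}\le C2^{-\beta J}\eps^p,
$$
with $C$ independent of $J$. Let $N(x)$ count the levels $u$ of generation at most $2J$ with $x\in\overline A_u\setminus\underline A_u$. Then $\omega\le(N+1)2^{-2J}$. Where $\omega>2^{-J}$, this gives $\omega^p\le\omega\le2^{-2J}N/(1-2^{-J})$. By (\ref{sharp}),
$$
\int_{\{\omega>2^{-J}\}}\omega^p\le\frac{(1+C\theta)(1-2c_0)}{1-2^{-J}}\,\eps^p.
$$
We can therefore fix $J=J(\eta,\eps_0,p)$ so that $\|\omega\|_p\le\eps$ for all large $d$. Once $\beta(d-1)\ge2$, the entropy is at most $\sum_j2^jH(\delta_j)\le C2^{2J}H(\delta)$. This proves Proposition \ref{upper}, and with it Theorem \ref{main}. \qed

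\section{Discrepancy, width and integration}

Let $P_n$ be the empirical measure of $n$ independent uniform points in $[0,1]^d$. We consider three classical quantities.

The first is the discrepancy $D_n=\sup_L|P_n(L)-\lambda(L)|$ over lower sets; see Dudley \cite{dudley} for the theory in fixed dimension.

The second is the largest number $W_n$ of pairwise incomparable sample points. This is the width of the random $d$-dimensional order introduced by Winkler \cite{winkler}. Brightwell \cite{brightwell} proved that for fixed $d$ and large $n$, the ratio $W_n/n^{1-1/d}$ lies between $\frac12\sqrt d-C$ and $4d$ with high probability.

The third is the least worst case error $e_n$ on $\cF_d$ of a deterministic method that uses $n$ function values, possibly chosen adaptively. The task may be either to compute $\int f$ or to approximate $f$ in $L^1$. Papageorgiou \cite{papa} found the order $n^{-1/d}$ for fixed $d$. Hinrichs, Novak and Wo\'zniakowski \cite{HNW} showed that a fixed accuracy requires at least $c2^d$ values. The explicit upper and lower bounds of order $n^{-1/d}$ in \cite[Remark 2.2]{kunsch} differ by a factor $6d^2$.

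\begin{theorem}\label{points}
Let $d\to\infty$, let $n=n(d)\ge1$ be arbitrary, and define $\sigma$ by (\ref{sigma}). Then
$$
\frac{D_n}{m(\sigma)}\to1\quad\mbox{and}\quad\frac{W_n}{n\,m(\sigma)}\to1
$$
in mean. For both integration and $L^1$ approximation,
$$
e_n=(1+o(1))\big(\Phi(\sigma)-\tfrac12\big).
$$
\end{theorem}

Since $n$ may grow arbitrarily fast, the upper and lower limits of $\EE W_n/n^{1-1/d}$ as $n\to\infty$ are both asymptotic to $\sqrt{d/e}$ as $d\to\infty$. The same holds for $n^{1/d}\,\EE D_n$ and for $n^{1/d}e_n$.

The upper bounds come from a chaining argument stopped at a positive scale, as in Birg\'e and Massart \cite{BM}. We include a weight for use in Section 5.

\begin{lemma}\label{chain}
Let $P_n$ be the empirical measure of a sample of size $n$ from a law $P$ with density $f$ on $[0,1]^d$. Let $w$ be a function with $0\le w\le1$ and $fw\le b$, where $b>0$. Put $\delta=e^\theta(bn)^{-1/d}$. Then
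$$
\EE\sup_L\big(P_n(w1_L)-P(w1_{L^\delta})\big)_+\le Cb\delta,
$$
where the supremum is over lower sets and $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By (\ref{round}) and the inclusion $(\lL_\delta)^\delta\subset L^\delta$,
$$
P_n(w1_L)-P(w1_{L^\delta})\le(P_n-P)(w1_{\uL_\delta})+b\delta.
$$
With $\delta_j=2^j\delta$, write
$$
w1_{\uL_\delta}=w+\sum_{j\ge0:\,\delta_j<1}w\big(1_{\uL_{\delta_j}}-1_{\uL_{\delta_{j+1}}}\big).
$$
For the first term, $\EE|(P_n-P)w|\le\min\{2b,\sqrt{b/n}\}\le2b\delta$. The $j$-th term of the sum ranges over at most $e^{H(\delta_j)}$ functions. They are bounded by $1$ and, by (\ref{crude}), have second moments at most $Cb\kappa_d\delta_j$. Bernstein's inequality \cite[Lemmas 2.2.9 and 2.2.10]{VW} bounds the expected maximum of $|P_n-P|$ over them by
\begin{equation}\label{bernstein}
C\left(\sqrt{\frac{b\kappa_d\delta_jH(\delta_j)}{n}}+\frac{H(\delta_j)}n\right)\le Cb\,\delta_j\,d^2e^{-\theta d/2}\,2^{-jd/2}.
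\end{equation}
Here we used $H(\delta_j)/n=C_2d^2b\,\delta_je^{-\theta d}2^{-jd}$, which follows from (\ref{count}). The sum over $j$ is at most $Cb\delta$.
\end{proof}

For the lower bounds, here and in Section 5, we put
$$
t=e^{-2\theta}\sigma,
$$
so that the bound in Lemma \ref{slab} equals $e^{-\theta d}/n$. Given a sample $X_1,\dots,X_n$ from a density bounded by $B$, let
$$
S_a=\{a<T\le a+t\},\qquad L_a=\{T\le a\}\cup\bigcup_{X_i\in S_a}[0,X_i].
$$
Then $\{T\le a\}\subset L_a\subset\{T\le a+t\}$. The expected number of sample points in $S_a$ is at most $Bn\lambda(S_a)$. Hence
\begin{equation}\label{spikes}
P_n(L_a)=P_n(T\le a+t),\qquad\EE\lambda(L_a\cap S_a)\le(2\theta^2+Be^{-\theta d})\lambda(S_a).
\end{equation}

\begin{proof}[Proof of Theorem \ref{points}]
By passing to subsequences, we may assume that $\sigma$ is bounded or tends to infinity. In the second case the upper bounds are trivial, so we assume that $\sigma$ is bounded when proving them. For convergence in mean it is enough to prove an upper bound with a remainder of mean $o(\sigma)$, and a matching lower bound for the expectation.

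\emph{Discrepancy.} Let $\delta=e^\theta n^{-1/d}$, so that $\kappa_d\delta=e^\theta\sigma$ and $\delta=o(\sigma)$. Apply Lemma \ref{chain} with $w=b=1$, and then Lemma \ref{iso}(b). Do the same after the reflection $x\mapsto\bone-x$, which turns complements of lower sets into lower sets. We obtain a random variable $R_n\ge0$ with $\EE R_n=o(\sigma)$ such that, for all lower sets $L$,
\begin{equation}\label{profile}
G_{-\sigma}(\lambda(L))-R_n\le P_n(L)\le G_\sigma(\lambda(L))+R_n .
\end{equation}
Thus $D_n\le m(\sigma)+R_n$. On the other hand, (\ref{spikes}) with $a=-t/2$ gives $\EE D_n\ge(1-o(1))m(t)$, and $m(t)\ge e^{-2\theta}m(\sigma)$ by concavity.

\emph{Width.} Given an antichain of sample points, let $L$ be the union of the boxes $[0,x]$ over its elements. These elements are maximal in $L$, and almost surely they are not grid points. So they lie in $\uL_\delta\setminus\lL_\delta$. By (\ref{sharp}),
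$$
W_n/n\le(1+o(1))m(\sigma)+\max_L\big|(P_n-\lambda)(\uL_\delta\setminus\lL_\delta)\big|.
$$
The maximum has expectation $O(\delta)$, as in (\ref{bernstein}) with $j=0$.

For the lower bound, keep the minimal elements among the sample points in $S_{-t/2}\setminus\cE$. They form an antichain. By Lemma \ref{slab}, each $X_i$ is kept with probability at least $m(t)(1-2\theta^2)(1-e^{-\theta d})$.

\emph{Upper bound for $e_n$.} It is enough to treat $L^1$ approximation. Fix $n$ points for which (\ref{profile}) holds with $R_n=o(\sigma)$. Let $f_-$ and $f_+$ be the smallest and the largest function in $\cF_d$ that agree with $f$ at these points, and return $(f_-+f_+)/2$.

For $0<u<1$, write $\lambda(f_->u)=\Phi(a)$ and $\lambda(f_+>u)=\Phi(a')$. The two lower sets contain the same nodes, so (\ref{profile}) gives $\Phi(a'-\sigma)\le\Phi(a+\sigma)+2R_n$. Hence $(a,a')$ is covered by two intervals of length $\sigma$ and a set of normal probability at most $2R_n$. Thus $\Phi(a')-\Phi(a)\le m(2\sigma)+2R_n$. Integration over $u$ shows that the error is at most $\frac12m(2\sigma)+R_n=\Phi(\sigma)-\frac12+o(\sigma)$.

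\emph{Lower bound for $e_n$.} It is enough to treat integration. Let $r=\max\{1,\lfloor\theta/t\rfloor\}$ and $a_j=(2j-1-r)t$ for $1\le j\le r$. Let $x_1,\dots,x_n$ be the points that a given method examines when the function is $f_0=r^{-1}\sum_j1_{\{T\le a_j\}}$. Put
$$
L_j^-=\{T\le a_j-t\}\cup\bigcup_{T(x_i)\le a_j}[0,x_i],\qquad
L_j^+=\{T\le a_j+t\}\setminus\bigcup_{T(x_i)>a_j}[x_i,\bone].
$$
The functions $f_\pm=r^{-1}\sum_j1_{L_j^\pm}$ belong to $\cF_d$ and agree with $f_0$ at every $x_i$, so the method returns the same value for both. Each $x_i$ affects at most one of the $2r$ slabs of width $t$ that make up $\{-rt<T\le rt\}$. By Lemma \ref{slab},
$$
\int(f_+-f_-)\ge\frac{(1-2\theta^2)m(2rt)-e^{-\theta d}}r=(1-o(1))\,m(2\sigma).
$$
In the last step we used that $rt\ge\theta/2$, and that either $r=1$ or $rt\le\theta$. For one of the two functions, the error is at least half of this.
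\end{proof}

\section{The maximum likelihood estimator of a block decreasing density}

Let $X_1,\dots,X_n$ be a sample from a law $P$ with density $f\in\cP_{d,B}$, and let $\hf$ maximize the likelihood over all block decreasing densities on $[0,1]^d$. The bound $B$ is not used by the estimator. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $0\le h^2\le2$.

For fixed $d$, Biau and Devroye \cite{BD} determined the minimax rate in $L^1$. Gao and Wellner \cite{GW}, working with densities bounded by $B$, obtained $h(\hf,f)=O_P(n^{-1/(4(d-1))})$ for $d\ge3$, and mentioned $n^{-1/(2d)}$ as the rate that one might guess. Kur, Dagan and Rakhlin \cite{KDR} and Han \cite{han} later showed that, for several shape constrained estimators, bounds from entropy integrals can be improved by passing to level sets. We use that idea in a form that loses no constant.

\begin{theorem}\label{mle}
Fix $B>1$. Let $d\to\infty$, let $n=n(d)\ge1$, and define $\sigma$ by (\ref{sigma}).

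(a) For every sequence of densities $f\in\cP_{d,B}$, we have $\EE h^2(\hf,f)\to0$ if and only if $\sigma\to0$. If $\sigma\to\infty$, then $\EE h^2(\hf,f)\to2$.

(b) If $\sigma\to0$, then (\ref{risk}) holds.

(c) Let $\sigma\to\sigma_*\in(0,\infty)$, and let $f=g(T)$, where $g$ is a fixed non-increasing function with $0\le g\le B$ and $\int g\varphi=1$. Then $\EE\|\hf-f_*\|_1\to0$, where
$$
f_*=g(T+\sigma_*)\exp(-\sigma_*T-\sigma_*^2/2).
$$
In particular, if $f$ is the uniform density, then $\EE h^2(\hf,f)\to2-2e^{-\sigma_*^2/8}$.
\end{theorem}

The function $f_*$ in (c) is the density of an observation after each of its normal scores has been lowered by $\sigma_*/\sqrt d$.

\begin{proof}
Almost surely, the sample lies in the open cube. Any block decreasing $q$ dominates $\max_iq(X_i)1_{[0,X_i]}$, which has the same values on the sample. So $\hf$ exists by compactness, and we take it in this form. It then has finitely many values and vanishes outside $\bigcup_i[0,X_i]$. Let $Q$ be the law with density $\hf$, and let $\widehat L_v=\{\hf>v\}$.

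Let $\psi$ be a bounded function such that $\psi(x)\ge\psi(y)$ whenever $x\le y$ and $\hf(x)=\hf(y)$. For small $\tau>0$, the function $\hf\cdot(1+\tau\psi)/(1+\tau Q\psi)$ is a block decreasing density. Differentiating the log-likelihood at $\tau=0$ gives
\begin{equation}\label{score}
P_n\psi\le Q\psi.
\end{equation}
The choices $\psi=1_L$ and $\psi=-1_{\widehat L_v}$ give the familiar relations (cf.\ \cite{polonik})
\begin{equation}\label{fenchel}
P_n(L)\le Q(L)\ \mbox{ for every lower set }L,\qquad P_n(\widehat L_v)=Q(\widehat L_v).
\end{equation}

\emph{Lower bound in (b).} Let $a_0=\Phi^{-1}(1/B)$, $f=B1_{\{T\le a_0\}}$ and $a=a_0-t$. The estimator vanishes on $S_a\setminus L_a$, where $f=B$. By (\ref{spikes}),
$$
\EE h^2(\hf,f)\ge(1-o(1))B\lambda(S_a)=(1-o(1))B\varphi(a_0)\sigma.
$$

\emph{Upper bound in (b).} Consider any sequence $f\in\cP_{d,B}$. Let
$$
\chi(u,v)=\frac{\sqrt v-\sqrt u}{\sqrt v+\sqrt u},\qquad
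k(u,v)=\frac{\partial\chi}{\partial v}=\frac{\sqrt u}{\sqrt v\,(\sqrt u+\sqrt v)^2},
$$
with $\chi(0,0)=0$. Since $\chi$ is non-increasing in $u$, we can use (\ref{score}) with $\psi=-\chi(f,\hf)$. Also $(v-u)\chi(u,v)=(\sqrt v-\sqrt u)^2$. Therefore, almost surely,
\begin{equation}\label{basic}
\begin{split}
h^2(\hf,f)=(Q-P)\chi(f,\hf)&\le(P_n-P)\chi(f,\hf)\\
&=\int_0^\infty(P_n-P)\big(k(f,v)1_{\widehat L_v}\big)\,dv.
\end{split}
\end{equation}
Fix $0<\eta<1$, and split the last expression according to whether $f\le\eta$ or $f>\eta$.

For the first part, let $b_j=2^{-j}\eta$ and $U_j=\{b_j/2<f\le b_j\}$, $j\ge0$. On $U_j$ we have $k(f,v)\le2k(b_j,v)$. Apply Lemma \ref{chain} with $w=1_{U_j}k(f,v)/(2k(b_j,v))$ and $b=b_j$, and then Lemma \ref{iso}(a). This gives
$$
\EE\sup_L\,(P_n-P)\big(k(f,v)1_{U_j\cap L}\big)\le Ck(b_j,v)\,b_j^{1-1/d}\sigma.
$$
Since $\int_0^\infty k(b_j,v)\,dv=2$, the first part has expectation at most $C\sqrt\eta\,\sigma$, with $C$ absolute.

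For the second part, note that $K(v)=\sup_{\eta<u\le B}k(u,v)$ is integrable on $(0,\infty)$. Apply Lemma \ref{chain} with $w=1_{\{f>\eta\}}k(f,v)/K(v)$ and $b=B$. Now $\delta=e^\theta(Bn)^{-1/d}=o(\sigma)$ and $\kappa_d\delta=(1+o(1))\sigma$. So the second part has expectation at most
\begin{equation}\label{second}
\EE\int_0^\infty\int_{\widehat L_v^\delta\setminus\widehat L_v}f\,k(f,v)\,d\lambda\,dv+o(\sigma).
\end{equation}
The function $uk(u,v)$ increases with $u$ and vanishes at $u=0$. Let $\nu$ be the measure on $(0,B]\times(0,\infty)$ with density $\partial(uk(u,v))/\partial u$. Its total mass is $2B$, and
\begin{equation}\label{nu}
\nu\big((0,y]^2\big)=y\big(\chi(y,y)-\chi(y,0)\big)=y,\qquad0<y\le B.
\end{equation}
The double integral in (\ref{second}) equals $\int\lambda\big((\widehat L_v^\delta\setminus\widehat L_v)\cap\{f>u\}\big)\,d\nu(u,v)$.

If $L$ and $A$ are lower sets and $x\in A$, then $[0,x]\setminus L=[0,x]\setminus(L\cap A)$. Hence
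$$
(L^\delta\setminus L)\cap A\subset(L\cap A)^\delta\setminus(L\cap A).
$$
Let $I=\varphi\circ\Phi^{-1}$, a continuous concave function on $[0,1]$ with $I(0)=0$. We have $G_s(y)-y=sI(y)+O(s^2)$ uniformly in $y$. Since $\sigma\to0$, Lemma \ref{iso}(b) bounds the measure of the last set by $\sigma I(\lambda(L\cap A))+o(\sigma)$. Returning to (\ref{basic}) and letting $\eta\to0$ after $d\to\infty$, we obtain
\begin{equation}\label{almost}
\EE h^2(\hf,f)\le\sigma\,\EE\int I\big(\lambda(f>u,\ \hf>v)\big)\,d\nu(u,v)+o(\sigma).
\end{equation}

In particular $\EE h^2(\hf,f)=O(\sigma)$, so $\EE\|\hf-f\|_1\to0$. For every $u$,
$$
\int_0^\infty\big|\lambda(f>u,\ \hf>v)-\lambda(f>u,\ f>v)\big|\,dv\le\|\hf-f\|_1.
$$
The measure $\nu$ is finite, absolutely continuous and independent of $d$, and $I$ is uniformly continuous. We may therefore replace $\hf$ by $f$ on the right side of (\ref{almost}). By (\ref{nu}), the integral then becomes
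$$
\int I\big(\lambda(f>\max\{u,v\})\big)\,d\nu=\int_0^BI\big(\lambda(f>y)\big)\,dy\le B\,I(1/B).
$$
The last step is Jensen's inequality, since $\int_0^B\lambda(f>y)\,dy=1$. This proves (b).

\emph{Proof of (a).} If $\sigma\to0$, consistency follows from (b). In general, (\ref{fenchel}) and (\ref{spikes}) give, uniformly in $a$,
$$
\tfrac12\,\EE\|\hf-f\|_1\ge\EE\big(P_n(L_a)-P(L_a)\big)\ge P(a<T\le a+t)-o(1).
$$
Because $f\le B$, the laws of $T$ under $P$ are tight. If $\sigma$ stays away from zero along a subsequence, then so does the right side, for a suitable choice of $a$. If $\sigma\to\infty$, the right side tends to $1$ for $a=-t/2$. Both claims now follow from the inequality $\frac14\|\hf-f\|_1^2\le1-(1-h^2(\hf,f)/2)^2$.

\emph{Proof of (c).} Let $P_*$ be the law with density $f_*$. Take $\delta=e^\theta(Bn)^{-1/d}$, so that $\kappa_d\delta\to\sigma_*$. Let $Z$ and $\Delta$ be as in the proof of Lemma \ref{iso}, and put $Y=Z-\Delta$. Then $T(Z)-T(Y)\to\sigma_*$ in probability. Moreover, $g$ is bounded and almost everywhere continuous. By (\ref{coupling}) and (\ref{shift}), uniformly over lower sets $L$,
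\begin{align*}
P(L^\delta)&\le\EE\,g(T(Z))1_L(Y)+o(1)\\
&=\EE\,g(T(Y)+\sigma_*)1_L(Y)+o(1)=P_*(L)+o(1).
\end{align*}
Lemma \ref{chain} with $w=1$ now gives
\begin{equation}\label{dominate}
P_n(L)\le P_*(L)+o_P(1)\qquad\mbox{uniformly in }L.
\end{equation}

Fix $v>0$. Up to a null set, $\{f_*>v\}=\{T\le a\}$ for a number $a$ that does not depend on $d$. By (\ref{spikes}), $P_n(L_a)\to P_*(T\le a)$ and $\lambda(L_a)\to\Phi(a)$ in probability. The set $\widehat L_v$ maximizes $Q-v\lambda$, so by (\ref{fenchel}) it maximizes $P_n-v\lambda$ among lower sets. Together with (\ref{dominate}), this gives
$$
\int_{\widehat L_v}(f_*-v)\ge P_n(L_a)-v\lambda(L_a)-o_P(1)=\int(f_*-v)_+-o_P(1).
$$
Hence $\int_{\{\hf\le v\}}(f_*-v)_+$ tends to zero in probability. It is bounded by $1$, so we may take expectations and integrate over $0<v<R$. For each $R$ we obtain
$$
\EE\int\big(\min\{f_*,R\}-\hf\big)_+^2\to0.
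$$
The quantity $\int(f_*-R)_+$ does not depend on $d$ and tends to zero as $R\to\infty$. Since $\|\hf-f_*\|_1=2\int(f_*-\hf)_+$, the first claim follows. For $g=1$ we have $\int\sqrt{f_*}=e^{-\sigma_*^2/8}$, which gives the second.
\end{proof}

\begin{remark}\label{projection}
The threshold in (a) is due to the MLE and not to the model. To see this, we adapt the argument of \cite{BT} and \cite{kunsch}. Let $q=\lceil2\log_2d\rceil$, and let $\tilde f$ be the average of $f\in\cP_{d,B}$ over dyadic cubes of side $2^{-q}$. Summing oscillations along the diagonals of the grid gives $\|f-\tilde f\|_1\le B/d$. The function $\tilde f$ is monotonic in the $N=dq$ binary digits on which it depends. So its Walsh coefficients satisfy
$$
\sum_S|S|\,c_S^2\le B\sum_{|S|=1}|c_S|\le B^2\sqrt N .
$$
Estimate the coefficients with $|S|\le k$ by sample means, and the others by zero. The expected squared $L^2$ distance from $\tilde f$ is at most $B^2\sqrt N/k+(N+1)^k/n$. With a suitable $k$, this estimator is uniformly consistent in $L^1$ as soon as $\log n/(\sqrt d\log^{3/2}d)\to\infty$. From that sample size on, and for as long as $n^{1/d}=o(\sqrt d)$, the MLE is asymptotically singular to the true law, whichever density in $\cP_{d,B}$ is the true one.
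\end{remark}

\end{document}
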